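# Learning GMMs with Error ε log^k(1/ε), and a Matching Statistical Query Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every constant $k$, we give a polynomial-time algorithm that learns a mixture of $k$ high-dimensional Gaussians from $\epsilon$-corrupted samples to total variation error $O(\epsilon\log^k(1/\epsilon))$, provided that no mixing weight is very small. We also prove that no efficient statistical query algorithm has error $o(\epsilon\log^k(1/\epsilon))$. The previous bound, due to Liu and Moitra, had an unspecified power of the logarithm and required well-conditioned components. Our main tool is a form of strong observability that loses only a constant factor and pays only for the degree of a test function in directions that have not yet been located.

## 1 Introduction

### 1.1 Background

Suppose an adversary replaces an $\epsilon$-fraction of a sample from a mixture of $k$ Gaussians in $\mathbb R^d$. With unlimited computation, the density can be recovered to total variation error $O(\epsilon)$ [ABH+20]. Efficient algorithms appear to do worse, and for one Gaussian the loss is understood. Error $O(\epsilon\log(1/\epsilon))$ is attainable in polynomial time [DKK+16, DKK+17], and statistical query (SQ) algorithms cannot efficiently lower the power of the logarithm [DKS17].

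For general mixtures, the first efficient algorithms had error $\epsilon^{\Omega_k(1)}$ [Kan21, LM21, BDJ+22]. Liu and Moitra [LM22] then reached $\epsilon\log^{C}(1/\epsilon)$. Their theorem assumes that the weights are at least a constant $w_0$ and that all variances lie between $1/\mathrm{polylog}(1/\epsilon)$ and $\mathrm{polylog}(1/\epsilon)$. The exponent $C$ is an unspecified function of $k$ and $w_0$. This leaves a basic question.

> *As a function of $k$, which power of $\log(1/\epsilon)$ must an efficient algorithm lose?*

### 1.2 Hidden Degree

Deleting an $\epsilon$-fraction of a Gaussian sample can move the mean of a normalized degree-$m$ polynomial by $\epsilon\log^{m/2}(1/\epsilon)$. So exponent $k$ corresponds to tests of degree $2k$. But $2k$ moments do not determine a mixture: already for $k=2$, distinct mixtures can share five moments [HP15]. We get around this by counting degree differently.

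**Definition 1.1.** Let $V$ be a space of linear forms on $\mathbb R^d$. The *$V$-hidden degree* of a polynomial is the largest degree of its restriction to a line on which every form in $V$ is constant.

Equivalently, we complete a basis of $V$ to a coordinate system and count only the new variables. The notion is invariant under affine changes of coordinates. When $V$ is small and known, dependence on $V$ can be tested with bounded functions, which cost no logarithmic factors.

### 1.3 Our Results and Techniques

**Theorem 1.2 (Informal, see Theorem 7.1).** *For constant $k$, a mixture of $k$ Gaussians whose weights are not too small can be learned from $\epsilon$-corrupted samples, in time $\mathrm{poly}(d/\epsilon)$, to total variation error $O_k(\epsilon\log^k(1/\epsilon))$.*

This covers every instance of the main theorem of [LM22], with the same adversary and the same kind of output. In that model we allow variances anywhere between $\mathrm{poly}(\epsilon/d)$ and $\mathrm{poly}(d/\epsilon)$. Under total variation contamination we allow arbitrary positive definite covariances and weights as small as $\epsilon^{\Omega_k(1)}$.

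**Theorem 1.3 (Informal, see Theorem 8.1).** *No SQ algorithm with polynomially many queries of inverse polynomial tolerance has error $o(\epsilon\log^k(1/\epsilon))$. This holds even for constant weights and covariances between $I/2$ and $I$.*

The two bounds match up to a constant factor for every $k$. The lower bound concerns the SQ model only, and we do not claim that our algorithm is an SQ algorithm. As in [LM22], the output is improper. Whether exponent $k$ is attainable with no condition on the weights remains open.

### 1.4 Other Related Work

From [LM22] we take the notion of strong observability, the plan of multiplying rough components by polynomials, the recurrence behind Lemma 4.3, and the device that makes the output nonnegative. Recovering covariances up to low rank by randomly contracting the fourth Hermite tensor, and then searching a small subspace, is due to [BDJ+22].

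Claim 4.5 is a variant of the regularity lemmas for Gaussian polynomials in [Kan12, DDS13]. Treating a subspace of dimension $O(\log(1/\epsilon))$ separately to save logarithms appears in [DKK+18]. Our reweighting argument follows [DKK+16].

The number $2k$ is the order of a polynomial system of Ho and Nguyen [HN16]. It was determined by Zhang and Zhang [ZZ26] using the zero counting of [KMV10]. Our lower bound combines two constructions from [DKS17]: quadrature mixtures and moment correction on an interval.

## 2 Technical Overview

### 2.1 Problem Setup

An *$\epsilon$-corrupted sample* from $\mathcal M$ is obtained by drawing $n$ independent points and letting an adversary, who sees them, replace any $\epsilon n$. Our target is $\mathcal M=\sum_{i\le k}w_iG_i$. Gaussians are nondegenerate and are identified with their densities. Following [LM22], an *MPG distribution* is a density $\sum_{i\le k}q_i\hat G_i$ with Gaussians $\hat G_i$ and nonnegative polynomials $q_i$.

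Implicit constants and exponents may depend on $k$ and on other quantities declared constant. They never depend on $d$, $\epsilon$ or the Gaussians. We take $\epsilon$ sufficiently small in terms of the constants. Running time counts operations on real numbers.

### 2.2 Proof Overview

The algorithm has two subroutines.

1. **Fitting (Sections 4 and 5).** Suppose $\mathcal M$ is $\epsilon$-close to $\sum q_i\hat G_i$, where the $\hat G_i$ are known and the $q_i$ have hidden degree $m$. We learn $\mathcal M$ to error $O(\epsilon\log^{m/2}(1/\epsilon))$. The difficulty is that the terms can nearly cancel, leaving a function of much higher degree. We show that the extra degree involves only features computable from the $\hat G_i$.

2. **Locating (Section 6).** From moments accurate to $\epsilon\cdot\mathrm{polylog}(1/\epsilon)$, we find a space $V$ of constant dimension and Gaussians $\hat G_i$ for which $V$-hidden degree $2k$ suffices.

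We start from known $\epsilon^{\Omega(1)}$-accurate component estimates and fit with a large constant $m$ to obtain the moments. We then locate, and fit again with $m=2k$.

## 3 Preliminaries

### 3.1 Basic Facts

Let $\phi=N(0,I)$. We write $\|f\|_{a,G}$ for the $L^a(G)$ norm, $\|f\|_G=\|f\|_{2,G}$, and $\|h\|_1=\int|h|$. For a vector $\mu$ and a symmetric matrix $A$, put $\mu(X)=\mu^TX$ and $A(X)=X^TAX$, also for complex $X$. Once coordinates are fixed, we identify linear forms with vectors, and $\Pi$ denotes the projection onto $V^\perp$.

**Fact 3.1 ([O'D14], [CW01]).** *Let $G$ be a Gaussian and $p\neq0$ a polynomial of degree at most $m$. Then $\|p\|_{a,G}\le a^{m/2}\|p\|_G$ for $a\ge2$, and $\Pr_G[|p|\le\eta\|p\|_G]=O_m(\eta^{1/m})$. The first bound also holds for vector-valued $p$.*

**Fact 3.2 ([AAL23, Theorem 1.8]).** *If $\alpha=d_{TV}(\phi,N(\mu,I+A))<1/600$, then $|\mu|,\|A\|_F\le200\alpha$.*

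**Fact 3.3 ([AB99, Theorem 8.14] and the VC inequality).** *Consider a class of sets described by $p$ real parameters, with membership decidable by $p$ arithmetic operations, exponentials and comparisons. With probability $0.999$, a sample of size $\mathrm{poly}(p/\delta)$ estimates the probabilities of all these sets to within $\delta$.*

**Claim 3.4.** *Let $\Phi_0\succeq\Phi_1\succeq\cdots$ be quadratic forms on $\mathbb R^k$ with eigenvalues in $[\epsilon^{O(1)},\epsilon^{-O(1)}]$, and let $\lambda<1$. At most $O(\log(1/\epsilon)/\log(1/\lambda))$ indices $j$ have $\Phi_{j+1}(c)\le\lambda\Phi_j(c)$ for some $c\ne0$.*

*Proof.* The determinant never increases, and at each such index it is multiplied by at most $\lambda$. ∎

### 3.2 Generating Functions

For $f\in L^2(\phi)$, let
$$f^\sharp(X)=\mathbb E_{x\sim\phi}\big[f(x)e^{x\cdot X-|X|^2/2}\big].$$
Up to factorials, its homogeneous parts are the Hermite moment polynomials of $f\phi$ used in [LM22]. The map sends the Hermite polynomial $He_\beta(x)$ to $X^\beta$. It preserves degree and hidden degree, and it turns multiplication by $x_a$ into $X_a+\partial_a$. Moreover,
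$$(N(\mu,I+A)/\phi)^\sharp=e^{\mu(X)+A(X)/2}.$$

We make the monomials orthogonal with $\|X^\beta\|^2=\beta!$. Then $\|f^\sharp\|=\|f\|_\phi$, and $\partial_a$ is adjoint to multiplication by $X_a$. The norm of a form of degree $a$ is $\sqrt{a!}$ times the Frobenius norm of its symmetric tensor. Since symmetrization is a contraction, forms $P,Q$ of degrees $a,b$ satisfy
$$\|PQ\|\le\tbinom{a+b}{a}^{1/2}\|P\|\|Q\|.\tag{1}$$
We write $F_j$ for the degree-$j$ part of a power series $F$.

**Lemma 3.5.** *Let $m\ge0$ be a constant and let $s$ be at most a small absolute constant. Let $G=N(\mu,I+A)$ with $|\mu|,\|A\|_F\le s$ and $\|\Pi A\Pi\|_F\le s^2$. There is a polynomial $r$ of degree at most $2m$ and $V$-hidden degree at most $m$ such that*
$$\|r\|_\phi=O(s),\qquad\|G/\phi-1-r\|_\phi=O(s^{m+1}).$$

*Proof.* Write $\mu(X)+A(X)/2=u+u'$ with $u'=(\Pi A\Pi)(X)/2$. Then $u$ has hidden degree at most $1$ and norm $O(s)$, while $u'$ has norm $O(s^2)$. By (1), a product of $j$ polynomials of degree at most $2$ has norm at most $C^jj!$ times the product of their norms. So the term $u^au'^b/(a!b!)$ of $e^{u+u'}$ has norm at most $(C's)^{a+2b}$. Its hidden degree is at most $a+2b$. Let $r^\sharp$ be the sum of the terms with $1\le a+2b\le m$. ∎

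Take $m=0$ and $V=\mathbb R^d$, and apply Fact 3.2 and Cauchy–Schwarz. This gives an absolute constant $\alpha_0\le10^{-3}$ such that, for all Gaussians $G,G'$ and functions $\psi$,
$$d_{TV}(G,G')\le\alpha_0\quad\Longrightarrow\quad\mathbb E_G|\psi|\le2\|\psi\|_{G'}.\tag{2}$$

## 4 Strong Observability with Constant Loss

In this section and the next, $k$ and $1\le m\le D$ are constants. We are given arbitrary Gaussians $\hat G_1,\dots,\hat G_k$ and a space $V_0$ of linear forms with $\dim V_0\le D$. A polynomial is *admissible* if it has degree at most $D$ and $V_0$-hidden degree at most $m$.

We will partition $[k]$ into *clusters* and choose for each cluster $S$ a *center* $G_S$ among its Gaussians. Put $\nu=\sum_SG_S$ and $\pi_S=G_S/\nu$. For $h=\sum_iq_i\hat G_i$, define
$$f_S=\sum_{i\in S}q_i\hat G_i/G_S,\qquad\|h\|_*=\max_S\|f_S\|_{G_S}.$$
Since $h=\sum_Sf_SG_S$, we have $\|h\|_1\le k\|h\|_*$.

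**Definition 4.1.** Use coordinates in which $G_S=\phi$. A *cell system* for $S$ consists of

- a subspace $V$ of dimension $O(\log(1/\epsilon))$, with an orthonormal basis;
- at most $2k$ quadratic polynomials $b_l$;
- a partition $\mathcal I$ of $\mathbb R$ into $O(1)$ intervals.

The *cell* $c(x)$ lists the intervals containing the values $b_l(x)$ and the coordinates of $x_V$. There are $\mathrm{poly}(1/\epsilon)$ cells. A *cell polynomial of size $\Lambda$* is a function
$$\mathbf 1[|x|\le d/\epsilon]\;p_{c(x)}(x_{V^\perp}),\qquad\text{where }\deg p_c\le m\text{ and }\|p_c\|_\phi\le\Lambda\text{ for all }c.$$
A *test* is the product of some $\pi_S$ and a cell polynomial of size $1$ for $S$.

**Theorem 4.2.** *In randomized time $\mathrm{poly}(d/\epsilon)$ we can find clusters of $d_{TV}$-diameter at most $\alpha_0$, and a cell system for each, with the following properties. Let $h=\sum q_i\hat G_i$, where the $q_i$ are admissible and $\|q_i\|_{\hat G_i}\le4$.*

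*(a) Every test $t$ is bounded by $\mathrm{poly}(d/\epsilon)$, and $\|t\|_{a,\hat G_i}=O(a^{m/2})$ for all $i$ and all $a\ge2$.*

*(b) Every test satisfies $\int t^2|h|=O(\|h\|_*)$.*

*(c) $\|h\|_*=O\big(\epsilon+\sup_t|\int th|\big)$.*

### 4.1 When Components are Very Close

Let $K=(D+1)(2^k-1)$. Write $f^{<K}$ for the orthogonal projection of $f$ onto polynomials of degree less than $K$. Suppose $\hat G_i=N(\mu_i,I+A_i)$ with $\|A_i\|_F\le1/2$, and let $f=\sum q_i\hat G_i/\phi$. Completing the square gives
$$f^\sharp=\sum_iP_i(X)e^{\mu_i(X)+A_i(X)/2},\qquad P_i(X)=\mathbb E_{x\sim\hat G_i}\,q_i\big(x+(I+A_i)X\big).\tag{3}$$

**Lemma 4.3.** *If $\deg q_i\le D$ and $|\mu_i|,\|A_i\|_F\le\alpha$, with $\alpha$ sufficiently small in terms of $k$ and $D$, then $\|f-f^{<K}\|_\phi\le O(\alpha)\|f^{<K}\|_\phi$.*

*Proof.* Let $F=f^\sharp$ and view $F(yX)$ as a function of the scalar $y$. The operator $\partial_y-\mu_i(X)-A_i(X)y$ lowers the $y$-degree of the coefficient of the $i$th exponential. It raises the other degrees by at most one. Applying the $i$th operator $(D+1)2^{i-1}$ times, for $i=1,\dots,k$ in turn, therefore annihilates $F(yX)$. The composite operator has the form
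$$\partial_y^K+\sum_{j<K,\ j+l\le K}R_{jl}(X)\,y^l\partial_y^j.$$
Here $R_{jl}$ is a form of degree $a=K-j+l\in[1,2K]$. It is a fixed polynomial without constant term in the $\mu_i(X)$ and $A_i(X)$, so $\|R_{jl}\|=O(\alpha)$.

Take the coefficient of $y^{n-K}$ for $n\ge K$. By (1), the $(j,l)$ term contributes at most $O(\alpha)\,n^{j-K+a/2}\|F_{n-a}\|$ to $\|F_n\|$. The exponent equals $(j+l-K)/2\le0$. Hence
$$\|F_n\|\le O(\alpha)\sum_{a=1}^{2K}\|F_{n-a}\|.$$
Summing over $K\le n\le N$, rearranging, and letting $N\to\infty$ gives $\sum_{n\ge K}\|F_n\|\le O(\alpha)\sum_{n<K}\|F_n\|$. ∎

### 4.2 Distant Components Cannot Cancel

The next lemma needs no upper bound on distances or condition numbers.

**Lemma 4.4.** *For every $\alpha>0$ there is $c(\alpha)\in(0,1]$, depending also on $k$ and $K$, such that the following holds. If $n\le k$, the Gaussians $G_1,\dots,G_n$ satisfy $d_{TV}(G_i,\phi)\ge\alpha$, and $p_0,\dots,p_n$ have degree at most $K$, then*
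$$\Big\|p_0\phi+\sum_{i\ge1}p_iG_i\Big\|_1\ge c(\alpha)\|p_0\|_\phi.$$

*Proof.* We first work on the circle. Let $\|f\|_{-s}=\sup\{\int f\psi:\|\psi\|_{C^s}\le1\}$. Let $p_i$ and $\ell_i$ be real trigonometric polynomials of degrees at most $K$ and $2$, with $\|\ell_i'\|_\infty\ge\delta$. We claim that
$$f=p_0+\sum_{i=1}^np_ie^{\ell_i}\quad\text{satisfies}\quad\|f\|_{-s}\ge c(n,K,s,\delta)\|p_0\|_\infty.\tag{4}$$

We induct on $n$, for all $K$ and $s$ at once. The case $n=0$ is equivalence of norms in finite dimension. For the step, assume $p_n\ne0$ and put
$$p=\frac{p_n}{\|p_n\|_\infty},\qquad a=\frac1{1+\|\ell_n'\|_\infty},\qquad u=a\ell_n',\qquad\mathcal Df=a(pf'-p'f)-upf.$$
The operator $\mathcal D$ kills $p_ne^{\ell_n}$. It keeps the form of the other terms, with $K$ replaced by $2K+2$. Its coefficients are bounded trigonometric polynomials of bounded degree, so $\|\mathcal Df\|_{-s-1}=O(\|f\|_{-s})$.

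The function $u$ has mean zero and $\delta/(1+\delta)\le\|u\|_\infty\le1$, so it is nonconstant. If $p_0\neq0$, then $upp_0$ has higher degree than $pp_0'-p'p_0$, and thus $\mathcal Dp_0\ne0$. This holds on the compact set of all such $(a,u,p,p_0)$ with $a\in[0,1]$ and $\|p_0\|_\infty=1$. Hence $\|\mathcal Dp_0\|_\infty=\Omega(\|p_0\|_\infty)$, and the induction hypothesis applied to $\mathcal Df$ proves (4).

Now let $\ell_i=\log(G_i/\phi)$, a quadratic on $\mathbb R^d$, and let $g=\ell_i-\mathbb E_\phi\ell_i$. If $\|g\|_\phi$ is small, Fact 3.1 gives
$$\mathbb E_\phi|e^g-1|\le\sum_{j\ge1}(j\|g\|_\phi)^j/j!=O(\|g\|_\phi).$$
Since $G_i/\phi=e^g/\mathbb E_\phi e^g$, it follows that $\|g\|_\phi=\Omega(\alpha)$.

Draw $x,y\sim\phi$ independently. By Fact 3.1, with probability at least $1/2$ we have $|p_0(x)|=\Omega(\|p_0\|_\phi)$ and $|\ell_i(x)-\ell_i(y)|=\Omega(\alpha)$ for all $i$. On this event, apply (4) with $s=0$ along the curve $x\cos\vartheta+y\sin\vartheta$. Each point of the curve has law $\phi$, so taking expectations proves the lemma. ∎

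### 4.3 Approximation by Cell Polynomials

Given $V$, a symmetric matrix $A$ has *type $e$* if every monomial of $A(X)$ has hidden degree exactly $e$. Every $A$ splits orthogonally by type as $A^{(0)}+A^{(1)}+A^{(2)}$.

**Claim 4.5.** *Let $\eta\in(0,1)$ be a constant, let $\|A_i\|_F\le1$ for $i\le k$, and let $\dim V_1=O(1)$. In polynomial time we can find $V\supseteq V_1$ of dimension $O(\log(1/\epsilon))$ and at most $2k$ symmetric matrices $B_l=B_l^\circ+B_l'$ such that:*

1. *the $B_l^\circ$ are orthonormal, $\|B_l^\circ\|_{op}\le3\eta$, and $\|B_l'\|_F\le2\eta$;*
2. *either $B_l^\circ$ has type $1$ and $B_l'=0$, or $B_l^\circ$ has type $2$ and $B_l'$ has type $1$;*
3. *each $A_i$ is within Frobenius distance $O(\epsilon)$ of a type $0$ matrix plus a linear combination of the $B_l$.*

*Proof.* For $c\in\mathbb R^k$ write $A_c=\sum c_iA_i$, and set
$$\Phi_2(c)=\|A_c^{(2)}\|_F^2+\epsilon^2|c|^2,\qquad\Phi_1(c)=\|A_c^{(1)}+A_c^{(2)}\|_F^2+\epsilon^2|c|^2.$$
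Neither form increases as $V$ grows. Starting from $V_1$, we enlarge $V$ until, for all $c$,
$$\|A_c^{(2)}\|_{op}\le\eta^2\Phi_2(c)^{1/2},\qquad\|A_c^{(1)}+A_c^{(2)}\|_{op}\le\eta^2\Phi_1(c)^{1/2}.\tag{5}$$
It suffices to check each inequality, with $\eta^2/k$ in place of $\eta^2$, on an orthonormal basis for the corresponding form. If a basis vector $c$ fails, add the offending eigenvector to $V$. This lowers the value of that form at $c$ from $1$ to at most $1-\eta^4/k^2$. By Claim 3.4 we stop after $O(\log(1/\epsilon))$ steps.

Consider the map $c\mapsto A_c^{(1)}$ on the Euclidean space $(\mathbb R^k,\Phi_2)$. Let $W$ be the span of its left singular vectors with singular value at least $\eta$. A unit element of $W$ equals $A_c^{(1)}$ for some $c$ with $\Phi_2(c)\le\eta^{-2}$ and $\Phi_1(c)\le1+\eta^{-2}$. By (5), its operator norm is at most $3\eta$. An orthonormal basis of $W$ supplies the matrices of type $1$.

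Next choose a basis $c_1,\dots,c_k$ that is orthonormal for $\Phi_2$ and orthogonal in the usual sense. The matrices $A_{c_j}^{(2)}$ are then orthogonal. Let $T_j$ be $A_{c_j}^{(2)}$ plus the component of $A_{c_j}^{(1)}$ orthogonal to $W$. That component has norm at most $\eta$.

If $\|A_{c_j}^{(2)}\|_F\ge1/2$, include $T_j/\|A_{c_j}^{(2)}\|_F$ among the $B_l$. Otherwise $|c_j|\ge1/(2\epsilon)$. In that case $c_j$ has coefficient at most $2\epsilon$ in each standard basis vector, so omitting $T_j$ costs $O(\epsilon)$ in item 3. ∎

**Lemma 4.6.** *Let $\eta>0$ be a constant, and let $S$ be a cluster of diameter at most $\alpha_0$ with center $\phi$. We can compute a cell system with the following property. For each $h$ as in Theorem 4.2, the polynomial $p=f_S^{<K}$ is within $\eta\|p\|_\phi+O(\epsilon)$ in $L^2(\phi)$ of a cell polynomial of size $O(\|p\|_\phi+\epsilon)$.*

*Proof.* It suffices to obtain relative error $O(\eta)$ for small $\eta$, where the constant in every $O(\eta)$ depends only on $k$ and $D$. Apply Claim 4.5 with $V_1$ spanned by the vectors $\mu_i$ and the spaces $(I+A_i)V_0$, for $i\in S$. Put
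$$u_l=\frac{B_l(X)}{\sqrt2},\qquad u_l^\circ=\frac{B_l^\circ(X)}{\sqrt2},\qquad\Delta_l=u_l^\circ(\partial),\qquad b_l(x)=\frac{B_l^\circ(x)-\operatorname{tr}B_l^\circ}{\sqrt2}.$$

*Step 1: a normal form.* Each $P_i$ in (3) has $V$-hidden degree at most $m$. Also $\|P_i\|=O(1)$. Indeed, $P_i(X)=\tilde q^\sharp((I+A_i)^{1/2}X)$, where $\tilde q(z)=q_i(\mu_i+(I+A_i)^{1/2}z)$ has $\|\tilde q\|_\phi\le4$.

Replace each $A_i$ in the exponents of (3) by its approximation from Claim 4.5. This changes $p^\sharp$ by $O(\epsilon)$ and produces
$$Q=\sum_\beta u^\beta H_\beta,\tag{6}$$
where each $H_\beta$ has hidden degree at most $m$ and $2|\beta|+\deg H_\beta<K$.

Call $H$ *harmonic* if $\Delta_lH=0$ for all $l$. We claim that the $H_\beta$ can be taken harmonic. It suffices to expand a polynomial $R$ whose monomials all have the same degree and the same hidden degree $e\le m$. We induct on $e$.

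Each $u_l^\circ$ is homogeneous in both gradings, and $\Delta_l$ is adjoint to multiplication by it. Orthogonal projection therefore gives the Fischer decomposition $R=H+\sum_lu_l^\circ R_l$. Here $H$ is harmonic, and every summand has the same two degrees as $R$. Then
$$R=H+\sum_lu_lR_l-\sum_l(u_l-u_l^\circ)R_l.$$
Both $R_l$ and $(u_l-u_l^\circ)R_l$ vanish or have hidden degree less than $e$, which completes the induction.

*Step 2: the normal form has no cancellation.* On polynomials of degree at most $K$, the operator $X^TT\partial$ has norm at most $K\|T\|_{op}$. The operators $u_l^\circ$ and $\Delta_l$ have norm $O(1)$ by (1). Direct computation gives
$$[\Delta_l,u_j^\circ]=\delta_{lj}+2X^TB_j^\circ B_l^\circ\partial.$$
So for harmonic $H$, with $1_l$ denoting a unit multi-index,
$$\big\|\Delta_l\big((u^\circ)^\beta H\big)-\beta_l(u^\circ)^{\beta-1_l}H\big\|=O(\eta)\|H\|.\tag{7}$$
Taking adjoints and iterating (7), we find for harmonic $H,H'$ that
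$$\langle(u^\circ)^\beta H,(u^\circ)^{\beta'}H'\rangle=\delta_{\beta\beta'}\,\beta!\,\langle H,H'\rangle+O(\eta)\|H\|\|H'\|.$$
Also $\|u^\beta H-(u^\circ)^\beta H\|=O(\eta)\|H\|$. Hence $\|H_\beta\|\le2\|Q\|$ in (6) when $\eta$ is small.

*Step 3: back to functions of $x$.* Define $g_\beta$ by $g_\beta^\sharp=H_\beta$. Multiplication by $b_l$ corresponds to the operator $u_l^\circ+\Delta_l+\sqrt2X^TB_l^\circ\partial$. The recurrence $He_{\beta+1_l}(b)=b_lHe_\beta(b)-\beta_lHe_{\beta-1_l}(b)$ and (7) show, by induction, that $(He_\beta(b)g_\beta)^\sharp$ is within $O(\eta)\|H_\beta\|$ of $(u^\circ)^\beta H_\beta$. Thus
$$\Big\|p-\sum_\beta He_\beta(b)\,g_\beta\Big\|_\phi\le O(\eta)\|Q\|+O(\epsilon).$$

*Step 4: discretization.* We modify each summand four times, each time by $O(\eta)\|g_\beta\|_\phi$ in $L^2(\phi)$.

First, the moments of the $b_l$ are bounded by Fact 3.1. Let $\mathcal I$ consist of a fine subdivision of a long interval, together with two rays. There is then a function $\psi_\beta$ of the intervals containing the $b_l$ such that $\|He_\beta(b)-\psi_\beta\|_{4,\phi}\le\eta$ and $|\psi_\beta|\le\Lambda$. The constant $\Lambda$ depends only on $\eta,k,D$. Replace $He_\beta(b)$ by $\psi_\beta$.

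Second, refine $\mathcal I$ until $\|g-\mathbb E[g\mid\mathcal I]\|_\phi\le(\eta/\Lambda)\|g'\|_\phi$ for all univariate $g$ of degree less than $K$. This is possible because these $g$ form a finite-dimensional space. Let $\bar g_\beta$ be the result of averaging $g_\beta$ in this way in every coordinate of $V$. The averaging operators are commuting orthogonal projections, so
$$\|g_\beta-\bar g_\beta\|_\phi^2\le(\eta/\Lambda)^2\sum_a\|\partial_ag_\beta\|_\phi^2\le K(\eta/\Lambda)^2\|g_\beta\|_\phi^2.$$
Replace $g_\beta$ by $\bar g_\beta$. On each box for $x_V$, it is a polynomial of degree at most $m$ in $x_{V^\perp}$.

Third, set this polynomial to zero on the boxes where its norm exceeds $(\Lambda/\eta)\|g_\beta\|_\phi$. Since $\|\bar g_\beta\|_{4,\phi}\le\|g_\beta\|_{4,\phi}=O(\|g_\beta\|_\phi)$, this changes $\bar g_\beta$ by $O(\eta/\Lambda)\|g_\beta\|_\phi$.

Fourth, multiply by $\mathbf 1[|x|\le d/\epsilon]$. The excluded event has probability at most $\epsilon^2$, so the cost is $O(\Lambda\sqrt\epsilon)\|g_\beta\|_\phi$.

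The sum over $\beta$ is now a cell polynomial of size $O(\Lambda^2\|Q\|/\eta)$. ∎

### 4.4 Proof of Theorem 4.2

Starting from $\alpha_0$, define constants $c_j=c(\alpha_j/2)$ and $\eta_j=c_j/(100k^2)$. Choose $\alpha_{j+1}<\alpha_j/10$ so small that Lemma 4.3 has relative error at most $\eta_j$ on clusters of diameter $2\alpha_{j+1}$.

Estimate the distances $d_{TV}(\hat G_i,\hat G_{i'})$ by sampling, to within $\alpha_{k^2}/2$. For some $j<k^2$, no estimate lies in $(\alpha_{j+1},\alpha_j)$. Every distance is then at most $2\alpha_{j+1}$ or at least $\alpha_j/2$. The first alternative defines an equivalence relation, and its classes are our clusters. Apply Lemma 4.6 to each with $\eta=\eta_j$.

Let $g$ be a cell polynomial of size $1$ for $S$. It is bounded by $\mathrm{poly}(d/\epsilon)$ because of the cutoff. Sum over the possible intervals of the $b_l$, condition on $x_V$, and apply Fact 3.1. This gives $\mathbb E_{G_S}|g|^a\le|\mathcal I|^{2k}a^{ma/2}$. Since $\pi_S\le1$ and $\pi_SG_{S'}\le G_S$, the test $t=\pi_Sg$ has $\|t\|_{a,G_{S'}}=O(a^{m/2})$ for every cluster $S'$. Now (a) follows from (2), and (b) follows from Cauchy–Schwarz.

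For (c), we may assume that $\|h\|_*$ exceeds a large constant times $\epsilon$. For each $S$, work in coordinates with $G_S=\phi$. Lemmas 4.3 and 4.4 give
$$\|h\|_1\ge c_j\|f_S^{<K}\|_{G_S}-\|f_S-f_S^{<K}\|_{G_S}\ge(c_j/2)\|f_S\|_{G_S}.$$
Hence $\|h/\nu\|_{L^2(\nu)}\ge c_j\|h\|_*/(2\sqrt k)$.

Let $g_S$ be the cell polynomial from Lemma 4.6, and let $T=\sum_S\pi_Sg_S$. Since $h/\nu=\sum_S\pi_Sf_S$,
$$\|T-h/\nu\|_{L^2(\nu)}\le\sum_S\|g_S-f_S\|_{G_S}\le2k\eta_j\|h\|_*+O(\epsilon)\le\tfrac12\|h/\nu\|_{L^2(\nu)}.$$
It follows that $\int Th\ge\frac12\|h/\nu\|_{L^2(\nu)}^2=\Omega(\|h\|_*^2)$. But $T$ is $O(\|h\|_*)$ times a sum of at most $k$ tests. This proves (c). ∎

## 5 Fitting Polynomial Corrections

For $s\le1$, let $\mathcal H_s$ consist of the functions $\sum_iw_i(1+r_i)\hat G_i$ with $w_i\in[0,1]$, $r_i$ admissible, and $\|r_i\|_{\hat G_i}\le s$. This set is convex in the variables $(w_i,w_ir_i)$.

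**Theorem 5.1.** *There is a polynomial-time algorithm* Fit *with the following guarantee. Take an $\epsilon$-corrupted sample from $\mathcal M$ of sufficiently large size $\mathrm{poly}(d/\epsilon)$. With probability $0.99$ over the clean sample, the following holds for all inputs $(\hat G_i),V_0,s$ simultaneously. Suppose that*
$$\mathcal M=h^*+\sum_iz_i\hat G_i,\qquad h^*\in\mathcal H_s,\qquad\|z_i\|_{\hat G_i}\le\epsilon.$$
*Then, except with probability $2^{-d/\epsilon}$ over its own coins,* Fit *returns $h\in\mathcal H_s$ with $\|h-h^*\|_*=O(\epsilon\log^{m/2}(1/\epsilon))$.*

*Proof.* Compute the tests of Theorem 4.2, and let $L=C\log^{m/2}(1/\epsilon)$ for a large constant $C$. Part (a) and Cauchy–Schwarz give $\|t\|_{a,\mathcal M}=O(a^{m/2})$. Taking $a=\log(1/\epsilon)$, and using the bound on the $z_i$, we find that every test satisfies
$$\mathbb E_{\mathcal M}\big[t^2\mathbf 1_{|t|>L}\big]\le\epsilon,\qquad\Big|\int t^j(\mathcal M-h^*)\Big|=O(\epsilon)\quad(j=1,2).$$

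Let $\mathcal E$ be the empirical measure of the clean sample. The tests arising from all possible inputs are bounded by $\mathrm{poly}(d/\epsilon)$, and Fact 3.3 applies to their level sets. Integrating over levels, we may assume that $t$, $t^2$ and $t^2\mathbf 1_{|t|>L}$ have the same means under $\mathcal E$ and $\mathcal M$ up to $\epsilon$, for all these tests. Consequently, for some constant $C'$, every measure $0\le\mathcal E'\le\mathcal E$ of mass at least $1-2\epsilon$ satisfies
$$\Big|\int t^j\,d\mathcal E'-\int t^jh^*\Big|\le C'\epsilon L^j\qquad(j=1,2).\tag{8}$$

Let $y_1,\dots,y_n$ be the observed points. The algorithm finds $h\in\mathcal H_s$ and $\omega\in[0,1]^n$ with $\sum_a\omega_a\ge(1-\epsilon)n$ such that
$$\Big|\frac1n\sum_a\omega_at(y_a)^j-\int t^jh\Big|\le2C'\epsilon L^j\qquad\text{for all tests }t\text{ and }j=1,2.\tag{9}$$
By (8), the function $h^*$ and the indicator of the uncorrupted points satisfy (9) with slack.

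For each cluster and sign, the supremum over tests is a sum over cells. Each summand is a Euclidean norm when $j=1$, and the positive part of a largest eigenvalue when $j=2$. So this is a semidefinite program of polynomial size with bounded variables. Its coefficients are Gaussian expectations with variance $\mathrm{poly}(d/\epsilon)$. Sampling estimates them to any inverse polynomial accuracy, and the slack absorbs the error.

Take any solution and let $\delta=\|h-h^*\|_*$. Split the weighted empirical measure into its uncorrupted part $\mathcal E'$ and its corrupted part $\mathcal E''$. The first obeys (8), and the second has mass at most $\epsilon$. By (8), (9) and Theorem 4.2(b),
$$\int t^2\,d\mathcal E''=O(\epsilon L^2+\delta).$$
Cauchy–Schwarz gives $|\int t\,d\mathcal E''|=O(\epsilon L+\sqrt{\epsilon\delta})$. By (8) and (9) with $j=1$, the same bound holds for $|\int t(h-h^*)|$. Theorem 4.2(c) now gives $\delta=O(\epsilon L+\sqrt{\epsilon\delta})$, so $\delta=O(\epsilon L)$. ∎

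## 6 Locating the Components

We now find estimates accurate enough to apply Lemma 3.5 with $m=2k$.

**Theorem 6.1.** *For every $k$ there is $\gamma>0$ with the following property. Put $\kappa=\epsilon^\gamma$ and $s=\kappa\,\epsilon^{1/(2k+1)}$. Let*
$$F=\sum_iw_ie^{\mu_i(X)+A_i(X)/2}$$
*have a known number of terms, at most $k$, with $\kappa\le w_i\le1$ and $|\mu_i|,\|A_i\|_F\le1$. Suppose we are given forms $\hat F_j$ with $\|\hat F_j-F_j\|\le\epsilon/\kappa$ for $0\le j\le2k$. A polynomial-time algorithm outputs, with probability at least $\epsilon^{O(1)}$, a subspace $V$ of dimension $O(1)$ and estimates such that*
$$|\mu_i-\hat\mu_i|\le s,\qquad\|A_i-\hat A_i\|_F\le s,\qquad\|\Pi(A_i-\hat A_i)\Pi\|_F\le s^2.$$

For $k=1$, the parameters can be read off from $\hat F_0,\hat F_1,\hat F_2$. So assume $k\ge2$.

We write $a\lesssim b$ if $a\le\kappa^{-C}b$ for small $\epsilon$, where $C$ depends on $k$ *but not on $\gamma$*. We choose $\gamma$ small in terms of these exponents. To *guess* a number is to pick it at random from an $\epsilon^4$-grid in $[-1/\epsilon,1/\epsilon]$. We make only $O(1)$ guesses, so all are accurate with probability $\epsilon^{O(1)}$.

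Set $\theta=1/(8k+2)$ and $\sigma=\epsilon^{4\theta}$. Then
$$\epsilon\le\epsilon^\theta\sigma^{2k},\qquad\sqrt\epsilon\le\epsilon^\theta\sigma^2,\qquad4\theta>1/(2k+1).\tag{10}$$

### 6.1 Covariances up to Low Rank

Let $\Gamma_i=A_i+\mu_i\mu_i^T$. Then $F_4=\sum_iw_i\big(\Gamma_i(X)^2/8-\mu_i(X)^4/12\big)$. Differentiating in directions $g,g'$ gives
$$\partial_g\partial_{g'}F_4=\sum_iw_i\Big[\tfrac12(g^T\Gamma_ig')\Gamma_i(X)+(g^T\Gamma_iX)(g'^T\Gamma_iX)-\mu_i(g)\mu_i(g')\mu_i(X)^2\Big].\tag{11}$$

**Claim 6.2 (after [BDJ+22]).** *With probability $\epsilon^{O(1)}$ we can find symmetric matrices $B_i$ with $\|B_i\|_F\le1/\epsilon$ such that $A_i=B_i+R_i+E_i$. Here $R_i$ is symmetric of rank at most $r_0(k)$, and $\|E_i\|_F\lesssim\sqrt\epsilon$.*

*Proof.* Diagonalize $\sum_iw_i\Gamma_i\otimes\Gamma_i=\sum_l\lambda_lM_l\otimes M_l$, with at most $k$ orthonormal matrices $M_l$. Draw $n_0=n_0(k)$ independent pairs $g_a,g_a'\sim\phi$. Let $T_a$ be the matrix of the form $2\partial_{g_a}\partial_{g_a'}\hat F_4$. By (11),
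$$T_a=\sum_l(g_a^TM_lg_a')\lambda_lM_l+(\text{a matrix of rank}\le3k)+(\text{noise}).$$
The vectors $(g_a^TM_lg_a')_l$ have identity covariance and bounded fourth moments. So for large $n_0$, the following hold together with probability at least $1/2$: the matrix with these rows has least singular value at least $1$, each noise term is $\lesssim\epsilon$, and $\|T_a\|_F=O(1)$.

Each $\lambda_lM_l$ is then a bounded combination of the $T_a$, up to a matrix of rank $O(1)$ and an error $\lesssim\epsilon$. Expand $\Gamma_i=\sum_lc_{il}M_l$, where $|c_{il}|\le\sqrt{\lambda_l/w_i}$. Discard the terms with $\lambda_l<\epsilon$ and substitute for the others. This expresses $\Gamma_i$, and hence $A_i$, as a combination of the $T_a$ with coefficients $\lesssim\epsilon^{-1/2}$, up to rank $O(1)$ and an error $\lesssim\sqrt\epsilon$. Guess the coefficients. ∎

### 6.2 Two Lemmas

Let $e_j(a,b)$ be the coefficient of $y^j$ in $e^{ay+by^2/2}$. It satisfies $e_j(\lambda a,\lambda^2b)=\lambda^je_j(a,b)$.

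**Lemma 6.3.** *For at most $k$ real pairs $(a_i,b_i)$ and weights $w_i\in[\kappa,1]$,*
$$\max_i\max\big(|a_i|,|b_i|^{1/2}\big)\lesssim\max_{1\le j\le2k}\Big|\sum_iw_ie_j(a_i,b_i)\Big|^{1/j}.$$

*Proof.* If the weights are positive and all $2k$ sums vanish, then every $a_i$ and $b_i$ is zero [ZZ26]. To recall why, take $v$ large and consider
$$\sum_iw_i\big(N(a_i,v+b_i)-N(0,v)\big).$$
Its moments of orders $0,\dots,2k$ vanish. As a combination of at most $k+1$ Gaussians, it has at most $2k$ sign changes [KMV10]. Integrating it against a polynomial with the same signs shows that it is zero, and distinct Gaussians are linearly independent.

By homogeneity, assume that the left side of the lemma equals $1$. Let the weights range over $[0,1]$. On this compact semialgebraic set, the polynomial $\Psi=\sum_j(\sum_iw_ie_j(a_i,b_i))^2$ vanishes only where $\prod_iw_i$ does. The Łojasiewicz inequality [BCR98, Corollary 2.6.7] gives $(\prod_iw_i)^C\le C\Psi$ for some $C=C(k)$. ∎

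To isolate the low-rank parts, we evaluate at complex points where all the known forms $B_i$ nearly vanish. The next lemma shows that a random point does this, while imitating a prescribed real point, with inverse polynomial probability. Write $B_c=\sum c_iB_i$ and $\Phi(c)=\|B_c\|_F^2+\epsilon^2|c|^2$.

**Lemma 6.4.** *Let $\|B_i\|_F\le1/\epsilon$, let $U$ be a subspace of dimension at most $u=u(k)$, and put $r_1=4(k+1)u+4k+6$. Suppose that*
$$\|B_c-R\|_F^2+\epsilon^2|c|^2\ge\kappa^2\Phi(c)\quad\text{for all real }c\text{ and all real }R\text{ of rank at most }r_1.\tag{12}$$
*Let $Y\in U$ with $|Y|\le\kappa^{k+1}$, and let $Z=g+\mathrm ig'$ with independent $g,g'\sim\phi$. With probability at least $\epsilon^{O(1)}$, the projection of $Z$ onto $U\otimes\mathbb C$ is within $\epsilon$ of $Y$, and $|B_i(Z)|\le\sqrt\epsilon$ for all $i$.*

*Proof.* Let $U'=U+\sum_iB_iU$. Split $Z=Z_0+Z_1$ along $U'$ and its orthogonal complement. Let $\zeta\in\mathbb C^k$ have independent standard normal real and imaginary parts, and put $W=(B_i(Z_1))_i+\epsilon\zeta$.

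For $\xi\in\mathbb C^k$, let $s_1\ge s_2\ge\cdots$ be the singular values of the compression of $B_\xi$ to $U'^\perp$. The Takagi factorization and the unitary invariance of $Z_1$ give
$$\chi(\xi):=\mathbb E\,e^{\mathrm i\operatorname{Re}(\xi\cdot W)}=e^{-\epsilon^2|\xi|^2/2}\prod_l(1+4s_l^2)^{-1/2}.$$
Thus $e^{-2\Phi(\xi)}\le\chi(\xi)\le1$, where $\Phi(\xi)=\Phi(\operatorname{Re}\xi)+\Phi(\operatorname{Im}\xi)$.

Let $J=2k+3$ and $T=\sum_{l\ge J}s_l^2$. The matrix $B_\xi$ is at squared distance $T$ from a matrix of rank at most $J+2\dim U'$. The real and imaginary parts of that matrix have rank at most $r_1$. So (12) gives $T+\epsilon^2|\xi|^2\ge\kappa^2\Phi(\xi)$. Choosing $J$ distinct indices one at a time shows that $\prod_l(1+s_l^2)\ge T^J/J!$. Therefore
$$\chi(\xi)=O\big((\kappa^2\Phi(\xi))^{-J/2}\big).$$

Let $a=(B_i(Y))_i$, so that $|\operatorname{Re}(\xi\cdot a)|^2\le|Y|^4\Phi(\xi)$. By Fourier inversion, the density of $W$ at $-a$ is
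$$(2\pi)^{-2k}\int\chi(\xi)\cos(\operatorname{Re}(\xi\cdot a))\,d\xi\ \ge\ (2\pi)^{-2k}\int\chi(\xi)\big(1-\kappa^{4k+4}\Phi(\xi)\big)\,d\xi.$$
Change variables so that $\Phi$ is the squared Euclidean norm. In these variables $\int\chi=\Omega(1)$ and $\int\chi\Phi=O(\kappa^{-2k-2})$. The Jacobian is at least $\epsilon^{O(1)}$, so the density is too.

The same density equals
$$(2\pi\epsilon^2)^{-k}\,\mathbb E\exp\Big(-\sum_i|B_i(Z_1)+a_i|^2/(2\epsilon^2)\Big).$$
Hence with probability $\epsilon^{O(1)}$ we have $|B_i(Z_1)+a_i|\le\epsilon/\kappa$ for all $i$. Independently, $|Z_0-Y|\le\epsilon^4$ with probability $\epsilon^{O(1)}$. The bounds $|B_iZ_1|\le\epsilon^{-2}$ fail with probability $\epsilon^{\omega(1)}$. When all three events hold, the identity $Y^TB_iZ_1=0$ gives
$$B_i(Z)=B_i(Z_0)+2(Z_0-Y)^TB_iZ_1+B_i(Z_1)=O(\epsilon/\kappa).\qquad∎$$

### 6.3 Finding the Subspace

**Lemma 6.5.** *Given the matrices $B_i$ of Claim 6.2, with probability $\epsilon^{O(1)}$ we can find $V$ of dimension $O(1)$ such that*
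$$\rho(V):=\max_i\max\big(|\Pi\mu_i|,\|\Pi R_i\Pi\|_F^{1/2}\big)\le\sigma.$$

*Proof.* Start with $V=0$, where $\rho\le1/\epsilon$, and enlarge $V$ in rounds. Within a round, restrict every vector, matrix and polynomial to $V^\perp$. Neither $\rho$ nor $\Phi$ ever increases. The algorithm guesses when $\rho\le\sigma$, and otherwise guesses which of the following cases holds.

*Case 1: condition (12) fails.* Guess a violating unit vector $c$. The guessed vector still violates (12) with $2\kappa^2$ in place of $\kappa^2$. Add to $V$ the $r_1$ eigenvectors of $B_c$ with largest absolute eigenvalues. This multiplies $\Phi(c)$ by at most $2\kappa^2$. By Claim 3.4 there are $O(1/\gamma)$ such rounds.

*Case 2: condition (12) holds.* Let $u=k(r_0+1)$. Draw $(2k)^u$ independent copies of $Z$. For each copy, add to $V$ the real and imaginary parts of all $B_iZ$ and all $\nabla\hat F_j(Z)$ with $j\le2k$. Call the new space $V'$, and let $\Pi'$ project onto its complement.

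For the analysis, let $U$ be spanned by the $\mu_i$ and the ranges of the $R_i$, so $\dim U\le u$. Put
$$Q_j(X)=\sum_iw_ie_j(\mu_i(X),R_i(X)).$$
Take a regular product grid in $U$, with $2k$ points per axis, in a cube inscribed in the ball of radius $\kappa^{k+1}$. Assign one copy of $Z$ to each grid point $Y$.

With probability $\epsilon^{O(1)}$, every assigned copy satisfies the conclusion of Lemma 6.4 and also
$$|E_iZ|,\ |E_i(Z)|\lesssim\sqrt\epsilon,\qquad|\nabla(\hat F_j-F_j)(Z)|\lesssim\epsilon.$$
Indeed, $\mathbb E|P(Z)|^2=2^j\|P\|^2$ for a form $P$ of degree $j$. By Fact 3.1, each displayed quantity exceeds $1/\kappa$ times its root mean square with probability only $\epsilon^{\omega(1)}$.

Since $\rho>\sigma$, the inequalities (10) give
$$|\mu_i(Z)-\mu_i(Y)|\lesssim\epsilon^\theta\rho,\qquad|A_i(Z)-R_i(Y)|\lesssim\epsilon^\theta\rho^2,\qquad|(A_i-B_i)Z-R_iY|\lesssim\epsilon^\theta\rho^2.$$
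With $e_{-1}=0$, we have
$$\nabla F_j(Z)=\sum_iw_i\big[e_{j-1}(\mu_i(Z),A_i(Z))\,\mu_i+e_{j-2}(\mu_i(Z),A_i(Z))\,A_iZ\big].$$
The same formula with $(Y,R_i)$ in place of $(Z,A_i)$ gives $\nabla Q_j(Y)$. The projection $\Pi'$ kills $B_iZ$ and $\nabla\hat F_j(Z)$. Subtracting, and using $\epsilon\le\epsilon^\theta\rho^j$, we obtain
$$|\Pi'\nabla Q_j(Y)|\lesssim\epsilon^\theta\rho^j\qquad(1\le j\le2k).$$

Polynomial interpolation extends this bound from the grid to the unit ball of $U$. It then holds for every unit vector, because $Q_j$ depends only on the projection onto $U$. For a unit vector $Y\perp V'$, Euler's identity gives
$$|jQ_j(Y)|=|Y\cdot\Pi'\nabla Q_j(Y)|\lesssim\epsilon^\theta\rho^j.$$
By Lemma 6.3, both $|\mu_i(Y)|$ and $|R_i(Y)|^{1/2}$ are $\lesssim\epsilon^{\theta/(2k)}\rho$. The $R_i$ have bounded rank, so $\rho(V')\le\epsilon^{\theta/(4k)}\rho$ when $\gamma$ is small. Thus there are $O(1)$ rounds of this kind as well. ∎

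### 6.4 Proof of Theorem 6.1

Take $V$ from Lemma 6.5. Then $|\Pi\mu_i|\le\sigma$, and both $\Pi(A_i-B_i)\Pi$ and $\Pi(\Gamma_i-B_i)\Pi$ have Frobenius norm $\lesssim\sigma^2$. It remains to estimate the blocks between $V$ and $V^\perp$.

For each $v$ in an orthonormal basis of $V$, set $g=g'=v$ in (11) and restrict to $V^\perp$. Up to an error $\lesssim\sigma^2$, the matrix of $\partial_v^2\hat F_4$ on $V^\perp$ is
$$\sum_iw_iy_iy_i^T+\sum_i\tfrac12w_i\Gamma_i(v)\,\Pi B_i\Pi,\qquad y_i=\Pi\Gamma_iv.$$
Guess the coefficients in the second sum, subtract that sum, and take the top $k$ eigenvectors. The first sum is positive semidefinite of rank at most $k$. So every unit vector $x$ orthogonal to these eigenvectors has $\sum_iw_i(y_i\cdot x)^2\lesssim\sigma^2$. Hence $\Pi A_iv=y_i-\mu_i(v)\Pi\mu_i$ is within $\lesssim\sigma$ of their span.

Let $V'$ be spanned by $V$ and all these eigenvectors. Then $A_i-\Pi A_i\Pi$ is within $\lesssim\sigma$ of a symmetric matrix $A_i'$ that is supported on $V'$ and has $\Pi A_i'\Pi=0$. Such matrices form a known space of dimension $O(1)$, so we can guess $A_i'$. Likewise we guess the projection $\hat\mu_i$ of $\mu_i$ onto $V$.

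Output $V$, $\hat\mu_i$ and $\hat A_i=A_i'+\Pi B_i\Pi$. The three errors are $\lesssim\sigma$, $\lesssim\sigma$ and $\lesssim\sigma^2$. By the last inequality in (10), this suffices when $\gamma$ is small. ∎

## 7 Full Algorithm

**Theorem 7.1.** *For every $k$ there are $C_k,\gamma_k>0$ with the following property. Let $\mathcal M=\sum_{i\le k}w_iG_i$ be a mixture of Gaussians in $\mathbb R^d$, and suppose one of the following holds.*

*(i) We are given an $\epsilon$-corrupted sample from $\mathcal M$. The weights are at least a constant $w_0$, and all variances lie between $\mathrm{poly}(\epsilon/d)$ and $\mathrm{poly}(d/\epsilon)$.*

*(ii) We are given independent samples from a distribution within total variation distance $\epsilon$ of $\mathcal M$. The weights are at least $\epsilon^{\gamma_k}$, and the covariances are arbitrary positive definite matrices.*

*For sufficiently small $\epsilon$, there is an algorithm using $\mathrm{poly}(d/\epsilon)$ samples and time that, with probability $0.9$, outputs an MPG distribution $f$ of degree $O_k(1)$ such that*
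$$d_{TV}(f,\mathcal M)\le C_k\,\epsilon\log^k(1/\epsilon).$$

Apart from the bound $w_i\ge\epsilon^\gamma$ needed in Theorem 6.1, the hypotheses of (i) and (ii) serve only to provide a starting point.

**Fact 7.2.** *The following can be done with $\mathrm{poly}(d/\epsilon)$ samples and time, with high probability.*

- *[LM22, Section 9.1 of the arXiv version.] In case (i), compute a list of $(1/\epsilon)^{O(1)}$ tuples $(\bar G_1,\dots,\bar G_k)$, one of which has $d_{TV}(G_i,\bar G_i)\le\epsilon^c$ for all $i$. Here $c=c(k,w_0)>0$.*
- *[BDJ+22, Theorem 1.6.] In the sampling model of (ii), compute at most $k$ Gaussians such that every component, outside a set of total weight at most $\epsilon^c$, is within total variation distance $\epsilon^c$ of one of them. Here $c=c(k)>0$.*

> **Full Algorithm**
>
> 1. Compute a list of rough estimates using Fact 7.2.
> 2. For each entry, run Fit with $V_0=0$ to estimate the generating function of each cluster.
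> 3. For each entry, repeat $\mathrm{poly}(1/\epsilon)$ times: apply Theorem 6.1 to every cluster, run Fit with $m=2k$, and record a candidate. Discard runs that fail.
> 4. Select a candidate by hypothesis testing.

*Proof of Theorem 7.1.* In case (ii), take $\gamma_k=\min(\gamma,c)/2$. No component is then exceptional, and trying all assignments gives a list as in case (i). By coupling, the sample is $2\epsilon$-corrupted with high probability, and the factor $2$ affects only constants. So we treat the two cases together and consider the correct entry $(\bar G_i)$. The sample can be reused because Theorem 5.1 holds for all inputs simultaneously.

*Estimating moments.* Apply Fact 3.2 and Lemma 3.5 in the standard coordinates of each $\bar G_i$, with $V=0$, $s=(200\epsilon^c)^{1/2}$ and $m=\lceil2/c\rceil$. This writes $\mathcal M=h^*+\sum z_i\bar G_i$ with $h^*\in\mathcal H_1$ and $\|z_i\|_{\bar G_i}\le\epsilon$. So Fit returns $h$ with $\|h-h^*\|_*\le\epsilon\cdot\mathrm{polylog}(1/\epsilon)$.

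Fix a cluster $S$ and standardize its center. By Fact 3.2, the true components $G_i=N(\mu_i,I+A_i)$ with $i\in S$ have $|\mu_i|,\|A_i\|_F\le1/3$. Let $F=(\sum_{i\in S}w_iG_i/\phi)^\sharp$. Let $\hat F=f_S^\sharp$ be the corresponding series for $h$, which we can compute from (3).

A polynomial $p$ of degree at most $2k$ with $\|p\|_\phi=1$ has $|\int pz_i\bar G_i|\le\epsilon\|p\|_{\bar G_i}=O(\epsilon)$ for $i\in S$, by (2) and Fact 3.1. Therefore
$$\|\hat F_j-F_j\|\le\|h-h^*\|_*+O(\epsilon)\le\epsilon/\kappa\qquad(j\le2k).$$

*Reducing the hidden degree.* With high probability, in some repetition Theorem 6.1 succeeds on all clusters. In the coordinates of the cluster containing $i$, let $\Sigma_i=I+\hat A_i$ and $\hat G_i=N(\hat\mu_i,\Sigma_i)$. The eigenvalues of $\Sigma_i$ lie in $[1/2,2]$.

Now standardize $\hat G_i$, and let $s=\kappa\epsilon^{1/(2k+1)}$. The mean of $G_i$ has norm $O(s)$, and its covariance is
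$$I+\Sigma_i^{-1/2}(A_i-\hat A_i)\Sigma_i^{-1/2}.$$
The perturbation has Frobenius norm $O(s)$. Its compression to $\Sigma_i^{1/2}V^\perp$ has norm $O(s^2)$. So Lemma 3.5 applies with $m=2k$ and the space $V_i$ of linear forms vanishing on $\Sigma_i^{1/2}V^\perp$. The correction has norm at most $s_0=\epsilon^{1/(2k+1)}$, and the remainder has norm at most $\epsilon$.

Express all the $V_i$ in the original coordinates, and let $V_0$ be their sum. Run Fit with $m=2k$ and $D=O_k(1)$. It returns $h=\sum w_i'(1+r_i)\hat G_i\in\mathcal H_{s_0}$ with
$$\|h-\mathcal M\|_1=O_k(\epsilon\log^k(1/\epsilon)).$$
Replace each $1+r_i$ by the nonnegative polynomial $1+r_i+r_i^{2k+2}$. By Fact 3.1, this moves $h$ by $O(s_0^{2k+2})=O(\epsilon)$ in $L^1$. Normalizing gives an MPG distribution with the required error.

*Selecting a candidate.* Let $f_1,f_2,\dots$ be the candidates, and consider the sets $\{f_a>f_b\}$. By Fact 3.3, the observed frequency of each such set is within $2\epsilon$ of its probability under $\mathcal M$. Estimate its probability under each candidate to within $\epsilon$ by sampling from that candidate's Gaussians. Output the candidate whose largest discrepancy from the observed frequencies is smallest. This is the minimum distance estimate [DL01], and its error is at most three times that of the best candidate, plus $O(\epsilon)$. ∎

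## 8 A Matching Lower Bound

An SQ algorithm accesses a distribution $P$ by submitting functions $\psi:\mathbb R^d\to[-1,1]$. It receives $\mathbb E_P\psi$ up to an adversarial error $\tau$, called the *tolerance*.

**Theorem 8.1.** *For every $k$ there is $w_0>0$, and for every integer $\ell\ge2k$ there is $c>0$, such that the following holds for all sufficiently small $\epsilon$ and all $d$. Consider mixtures $\mathcal M$ of $k$ Gaussians with weights at least $w_0$ and covariances between $I/2$ and $I$. Suppose an SQ algorithm makes $q$ queries of tolerance $\tau$ and, whenever $d_{TV}(P,\mathcal M)\le\epsilon$, outputs with probability $2/3$ a distribution within $c\,\epsilon\log^k(1/\epsilon)$ of $\mathcal M$. Then*
$$q/\tau^2\ge c\,d^{\ell/2}.$$

Since $\ell$ is arbitrary, this implies Theorem 1.3.

*Proof.* Let $x_i,w_i$ be the nodes and weights of $k$-point Gauss–Hermite quadrature. The nodes are the roots of $He_k$, the weights are positive, and the rule is exact in degrees less than $2k$. Put $w_0=\min_iw_i$. Applying the rule to $He_{2k}-He_k^2$ gives $\sum_iw_iHe_{2k}(x_i)=-k!$.

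Define the univariate mixture $M=\sum_iw_iN(sx_i,1-s^2)$. Then
$$(M/\phi)^\sharp=\sum_j\frac{(sX)^j}{j!}\sum_iw_iHe_j(x_i)=1-\frac{k!}{(2k)!}s^{2k}X^{2k}+\cdots.$$
The omitted terms have norm $O(s^{2k+1})$, as in Lemma 3.5. So for small $s$ we have $d_{TV}(M,\phi)=\Theta(s^{2k})$. The moments $m_j=\int x^j(M-\phi)$ vanish for $j<2k$ and are $O(s^{2k})$ for $j\le\ell$.

Let $L=\sqrt{\log(1/\epsilon)}$. Let $p$ be the unique polynomial of degree at most $\ell$ with
$$\int_{-1}^1y^jp(y)\,dy=m_j/L^j\qquad(0\le j\le\ell).$$
On $[-1,1]$ it is bounded by $Cs^{2k}/L^{2k}$, where $C=C(k,\ell)$. Choose $s^{2k}=\epsilon L^{2k}/C$, so that $|p|\le\epsilon$ there, and set
$$M'(x)=M(x)-L^{-1}p(x/L)\,\mathbf 1[|x|\le L].$$
On $[-L,L]$ both $M$ and $\phi$ are at least $\epsilon^{0.6}$. Hence $M'$ is a probability density with $d_{TV}(M',M)\le\epsilon$ and $\|M'/\phi-1\|_\phi\le1$. By construction, its first $\ell$ moments agree with those of $\phi$.

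For a unit vector $v$, let $\mathcal M_v$ and $P_v$ have laws $M$ and $M'$ along $v$, and be independently standard Gaussian on $v^\perp$. Then $d_{TV}(P_v,\mathcal M_v)\le\epsilon$, while
$$\delta:=d_{TV}(\mathcal M_v,\phi)=\Omega(\epsilon\log^k(1/\epsilon)).$$

Put $u_v=P_v/\phi-1$. Its Hermite expansion starts above degree $\ell$, so $|\langle u_v,u_{v'}\rangle_\phi|\le|v\cdot v'|^\ell$. For any query $\psi$ and independent uniform unit vectors $v,v'$,
$$\mathbb E_v\langle\psi,u_v\rangle^2=\langle\psi\otimes\psi,\ \mathbb E_v\,u_v\otimes u_v\rangle\le\big(\mathbb E_{v,v'}\langle u_v,u_{v'}\rangle^2\big)^{1/2}\le(2\ell/d)^{\ell/2}.$$

Choose $c$ so that the promised error is less than $\delta/2$. Answer every query with $\mathbb E_\phi\psi$. The distribution $\phi$ is an allowed mixture, with coinciding components, so with probability $2/3$ the output is at distance less than $\delta/2$ from $\phi$. Such an output is incorrect for every $\mathcal M_v$.

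For random $v$, Chebyshev's inequality shows that all these answers are also valid for $P_v$, except with probability $q\tau^{-2}(2\ell/d)^{\ell/2}$. The algorithm succeeds on $P_v$ with probability $2/3$, so this quantity is at least $1/3$. ∎
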